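# THE NUMBER OF STATES OF A CONTROL SYSTEM DESCRIBED BY A QUADRATIC FREDHOLM EQUATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the control system

$$x(t)=\int_0^1 f(x(\tau),u(t),\tau,t)\,d\tau ,\qquad x\in L_2^n , \tag{1}$$

in which $f$ is quadratic in $(x,u)$. Pełczewski (Ref. 1) obtained necessary conditions of optimality under the assumption that

$$e=\int_0^1\!\!\int_0^1 |f_x(x(\tau),u(t),\tau,t)|^2\,d\tau\,dt \tag{2}$$

is less than 1, and an existence theorem for linear $f$. Both proofs express the state as a function of the control. We determine how far the control still fixes the state when $e<1$ is weakened to $e\le E$.

Let the coefficients of the terms quadratic in $x$ be bounded by $M$. Consider the states with $e\le E$ which belong to one control and lie in a ball of radius $r$. For $\varepsilon\le(1+E)^{-1/2}$, the largest possible number of such states at mutual distances at least $\varepsilon r$ has the exact order

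$$\varepsilon^{-\lfloor E\rfloor}\,(1+Mr\varepsilon^2)^{2\lfloor E/4\rfloor}.$$

If we count only the states at which the linearized equation has an inverse of norm at most $\kappa$, where $\kappa\ge1$, then no separation is needed and the exact order is $(1+Mr)^{2\lfloor E/4\rfloor}$. The constants depend only on $E$, $n$ and $\kappa$.

The critical value of $e$ is therefore 4. Below it the bounds do not depend on the system, and they hold for every continuous quadratic map of a Hilbert space (Section 4). The same value governs the existence of optimal controls. In Section 5 we consider convex costs, compact convex control sets, and nondegenerate systems in which the control does not act directly on the quadratic terms. For these an optimal control exists if $\limsup e<4$ along a minimizing sequence, and 4 cannot be increased.

Uniqueness for $e<1$ follows from a classical argument for quadratic equations; see Rall (Ref. 2), and Argyros (Ref. 3) for contraction methods. For a single system the exponent $\lfloor E\rfloor$ can be read off the Lyapunov–Schmidt reduction, and Foias and Temam (Ref. 4) studied the finite-dimensional structure of the solution set of another quadratic equation. What is new here is the uniformity over all systems and the exact dependence on $Mr$. The uniform estimates known to us, Bézout's theorem and the covering bounds for algebraic sets (Refs. 5, 6), grow exponentially with the number of unknowns. The entropy estimates of Lerario, Rizzi and Tiberio (Ref. 7) in Hilbert space concern critical values and assume rapid finite-dimensional approximation. Roubíček and Schmidt (Ref. 8) prove existence theorems for nonlinear Fredholm systems by relaxation. Their subject is convexity in the control, while ours is compactness of the states.

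Two of our tools have models elsewhere. Condition (13) below is a quantitative form of the controllability test of Hautus (Ref. 9). Lemma 3.4 is a stopping-time argument of the kind used in quantitative rectifiability (Ref. 10).

## 2. Formulation of the problem

As in (Ref. 1), the problem is to minimize

$$J(x,u)=\int_0^1 g(x(t),u(t),t)\,dt$$

over the pairs $(x,u)\in L_2^n\times L_2^m$ which satisfy (1) and $u(t)\in U$ a.e. The functions $f$ and $g$ are real polynomials of degree at most two in $(x,u)$. Their second-order coefficients are bounded and measurable, and the others are square integrable.

Put $X=L_2^n$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or array, and $\|\cdot\|$ for the norm in $X$ and the operator norm. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $P_W$ is the orthogonal projection onto $W$. A set is *$d$-separated* if the distances between its points are at least $d$.

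For a fixed control, (1) has the form $x=F(x)$, where

$$F(x)(t)=q(t)+\int_0^1\big(p(\tau,t)x(\tau)+h(\tau,t)[x(\tau),x(\tau)]\big)\,d\tau . \tag{3}$$

Here $p\in L_2$, and $h(\tau,t):\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is symmetric, bilinear and independent of $u$. The solutions in $X$ are called *states*. If there is a state, then $q\in X$.

The derivative $K_x=F'(x)$ has the kernel $K_x(\tau,t)=p(\tau,t)+2h(\tau,t)[x(\tau),\cdot\,]$, so that $e=\|K_x\|_2^2$. A state is *$\kappa$-regular* if $I-K_x$ is invertible and $\|(I-K_x)^{-1}\|\le\kappa$.

Let $B(y)$ be the operator with kernel $2h(\tau,t)[y(\tau),\cdot\,]$. Then

$$K_x-K_y=B(x-y),\quad B(y)w=B(w)y,\quad F(x)-F(y)=\tfrac12(K_x+K_y)(x-y). \tag{4}$$

For distinct states $x,y$, the direction $v_{xy}=(y-x)/\|y-x\|$ therefore satisfies

$$(K_x+K_y)v_{xy}=2v_{xy}. \tag{5}$$

In particular, at most one state has $e<1$.

Let $Z_\tau\subset X$ be the span of the functions $h(\tau,\cdot)[\xi,\xi']$, $\xi,\xi'\in\mathbb R^n$, and put $\Pi_\tau=P_{Z_\tau}$. We have $\dim Z_\tau\le n^2$, and $\Pi_\tau$ is measurable in $\tau$ by the Gram–Schmidt formulas. Put $\beta_y(\tau)^2=\int_0^1|2h(\tau,t)[y(\tau),\cdot\,]|^2dt$. Fubini's theorem gives

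$$|\langle B(y)w,\psi\rangle|\le\int_0^1\beta_y(\tau)\,|w(\tau)|\,\|\Pi_\tau\psi\|\,d\tau ,\qquad \int_0^1\beta_y^2\,d\tau=\|B(y)\|_2^2 . \tag{6}$$

We study two quantities. Each is a supremum over all systems with $|h|\le M$ a.e., all controls and all closed balls of radius $r$ in $X$:

- $\mathcal N(E,M,r,\varepsilon)$ is the supremum of the cardinalities of $\varepsilon r$-separated sets of states with $e\le E$ in the ball;
- $\mathcal N_\kappa(E,M,r)$ is the supremum of the number of $\kappa$-regular states with $e\le E$ in the ball.

## 3. The number of states

**Theorem 3.1.** *Let $E\ge0$, $\kappa\ge1$ and $\nu=\lfloor E/4\rfloor$. For all $M,r>0$ and $0<\varepsilon\le(1+E)^{-1/2}$,*

$$\mathcal N(E,M,r,\varepsilon)\asymp\varepsilon^{-\lfloor E\rfloor}(1+Mr\varepsilon^2)^{2\nu}, \tag{7}$$

$$\mathcal N_\kappa(E,M,r)\asymp(1+Mr)^{2\nu}. \tag{8}$$

*The sign $\asymp$ means that the ratio of the two sides lies between positive constants which depend only on $E$ and $n$, and in (8) also on $\kappa$.*

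**Proof.** We denote such constants by $c$ and $C$. The right side of (7) is comparable with the largest of the numbers

$$(1+Mr)^{2j}\varepsilon^{-k},\qquad j,k\in\{0,1,2,\dots\},\quad 4j+k\le E. \tag{9}$$

The largest one occurs for $k=\lfloor E\rfloor-4j$ and $j\in\{0,\nu\}$.

*The lower bounds.* We may take $n=1$, since further components can be given the equations $x_i=0$. Let $j\in\{0,\nu\}$ and $k=\lfloor E\rfloor-4j$. Take $q=0$, and let $p$ be the kernel of $P_V$, where $V$ is a $k$-dimensional space of functions supported in $[\frac12,1]$. By comparison of volumes, the ball $\|v\|\le r/\sqrt2$ of $V$ contains an $\varepsilon r$-separated set of at least $(\sqrt2\varepsilon)^{-k}$ points. With $h=0$ this settles the case $j=0$.

For $j\ge1$ put $N=\lfloor M^2r^2/(4j)\rfloor$. If $N<j$, then $Mr\le C$ and the case $j=0$ suffices. Otherwise divide $[0,\frac12]$ into equal intervals $\Delta_1,\dots,\Delta_N$. Let $h$ equal $\mu=2\sqrt{Nj}/r\le M$ on the squares $\Delta_i\times\Delta_i$, and zero elsewhere. The states are

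$$x=v+\frac{2N}{\mu}\sum_{i\in\Sigma}\mathbf 1_{\Delta_i},\qquad v\in V,\quad \Sigma\subset\{1,\dots,N\}.$$

The operator $K_x$ is $P_V$ plus twice the projection onto the span of the $\mathbf 1_{\Delta_i}$, $i\in\Sigma$. Hence $e=k+4|\Sigma|$.

Each function $(2N/\mu)\mathbf 1_{\Delta_i}$ has squared norm $r^2/(2j)$. Take $|\Sigma|=j$ and $v$ from the separated set above. We obtain at least $\binom Nj(\sqrt2\varepsilon)^{-k}\ge c(1+Mr)^{2j}\varepsilon^{-k}$ states of norm at most $r$. They are $\varepsilon r$-separated, because $r/\sqrt j\ge\varepsilon r$.

For (8) use the same system with $j=\nu$ and $V=\{0\}$. Then every $I-K_x$ is an isometric involution, so all states are 1-regular. If $\nu=0$ or $N<\nu$, the single state of $F=0$ suffices.

*The upper bounds.* We use four lemmas, which are proved afterwards. Put $R=2+\sqrt E$, and fix $\sigma\in(0,1/(4R)]$ so small that

$$E<(\lfloor E\rfloor+1)(1-2R\sigma)^2. \tag{10}$$

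In the proof of (8) we also require $\sigma\le1/\kappa$.

Let $V_x$ and $Y_x$ be the spectral subspaces, for the interval $[0,\sigma^2)$, of $(I-K_x)^*(I-K_x)$ and $(2I-K_x)(2I-K_x)^*$ respectively. They are finite-dimensional because $K_x$ is compact. For all $v,\psi\in X$,

$$\|(I-K_x)v\|\ge\sigma\operatorname{dist}(v,V_x),\qquad \|(2I-K_x^*)\psi\|\ge\sigma\operatorname{dist}(\psi,Y_x). \tag{11}$$

Let $S$ be a finite nonempty set of states with $e\le E$ in a ball of radius $r$. By Lemma 3.1, after dividing $S$ into at most $C$ classes, we may assume that $\dim Y_x=j$ and $\dim V_x=k$ for all $x\in S$, where $4j+k\le E$.

Fix $a\in S$ and put $\gamma(t)=1+4Mr+(\int_0^1|K_a(\tau,t)|^2d\tau)^{1/2}$. Then

$$\int_0^1|K_x(\tau,t)|^2d\tau\le\gamma(t)^2\ \text{ a.e. for } x\in S,\qquad \Gamma:=\int_0^1\gamma^2dt\ge1, \tag{12}$$

and $\Gamma\le C(1+Mr)^2$. Lemma 3.2 provides a set $S'\subset S$ with $|S'|\ge c\,\Gamma^{-j}|S|$, a subspace $W_0$ with $\dim W_0\le C$, and a constant $\sigma_1\ge c$, such that

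$$\|(2I-K_y^*)\psi\|\ge\sigma_1\|\psi\|\qquad\text{for } y\in S',\ \psi\perp W_0 . \tag{13}$$

We apply Lemma 3.3 to the family $\{K_y:y\in S'\}$. Its assumption (b) is (13). To check (a), let $w_1,\dots,w_s$ be an orthonormal basis of a subspace $W$, and put

$$G=2K_aK_a^*+8R^2\int_0^1\sum_l|w_l(\tau)|^2\,\Pi_\tau\,d\tau .$$

The trace of $G$ is at most $2R^2+8R^2n^2s$. We have $K_y=K_a+B(y-a)$ and $\|B(y-a)\|_2\le2R$. Also $|w(\tau)|^2\le\|w\|^2\sum_l|w_l(\tau)|^2$ for $w\in W$. Thus (6) gives $\langle K_yw,\psi\rangle^2\le\|w\|^2\langle G\psi,\psi\rangle$, as required.

Taking $K=K_x$ in Lemma 3.3 and using (5), we obtain the following property, with a function $\Phi$ determined by $E$, $n$ and $\sigma$.

**(D)** *For every $\eta>0$ and $x\in S'$, all the directions $v_{xy}$, $y\in S'\setminus\{x\}$, lie within distance $\eta$ of one subspace of dimension at most $\Phi(\eta)$.*

If $S$ is $d$-separated, with $d\le2r$, Lemma 3.4 now gives $|S'|\le C(2r/d)^k$. Hence

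$$|S|\le C\,\Gamma^{j}\,(2r/d)^k . \tag{14}$$

For $d=\varepsilon r$ this is at most $C$ times one of the numbers (9), which proves (7). For $\kappa$-regular states we have $k=0$. Every finite set is $d$-separated for some $d>0$, so (14) also proves (8). ∎

The first lemma is an approximate form of Schur's inequality for eigenvalues.

**Lemma 3.1.** *If $\|K_x\|_2^2\le E$, then $\dim V_x+4\dim Y_x\le E$.*

**Proof.** Write $K=K_x$ and $V=V_x$. Let $Y'$ be the spectral subspace of $(2I-K)^*(2I-K)$ for $[0,\sigma^2)$. By the polar decomposition and the Fredholm alternative, $\dim Y'=\dim Y_x$.

Let $v\in V$, $w\in Y'$, $z=v+w$ and $s=\|v\|+\|w\|$. Then

$$\|(K-I)z-w\|\le\sigma s,\qquad\|(2I-K)z-v\|\le\sigma s .$$

Hence $s\le2R\|z\|+2\sigma s$, and so $s\le4R\|z\|$. In particular, the sum $V+Y'$ is direct.

If $z$ is a unit vector orthogonal to $V$, the second inequality gives $\langle(2I-K)z,z\rangle\le4R\sigma$. Thus $\|Kz\|\ge2(1-2R\sigma)$. If $z$ is a unit vector in $V$, then $\|Kz\|\ge1-\sigma$. Sum $\|Kz\|^2$ over an orthonormal basis of $V+Y'$ which extends a basis of $V$. We get

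$$E\ge(\dim V+4\dim Y')(1-2R\sigma)^2 ,$$

and the assertion follows from (10). ∎

**Lemma 3.2.** *Let $S$ be a finite nonempty set of states with $e\le E$ and $\dim Y_x=j$, and let $\gamma\ge0$ satisfy (12). Then (13) holds for some $S'\subset S$, $W_0$ and $\sigma_1$ with $|S'|\ge c\,\Gamma^{-j}|S|$, $\dim W_0\le C$ and $\sigma_1\ge c$.*

**Proof.** For $j=0$ take $S'=S$ and $W_0=\{0\}$. Let $j\ge1$ and fix $a\in S$. The spectral subspace $W_*$ of $K_aK_a^*$ for $(R^{-2},\infty)$ has dimension at most $R^4$. Put $c_0=1/(4R^2)$ and $\theta=1/(16R^2\Gamma)$. Let $\tau$ be a random point with density $\gamma^2/\Gamma$.

We first show that, for each $x\in S$ and each unit vector $\psi\in Y_x$,

$$\operatorname{Prob}\big(\|P_{W_*+Z_\tau}\psi\|\ge c_0\big)\ge\theta . \tag{15}$$

This is clear if $\|P_{W_*}\psi\|\ge R^{-2}$. Otherwise $\|K_a^*\psi\|\le2/R$. The function $w=K_x\psi$ satisfies $\|w\|\le R$ and $|w|\le\gamma$ a.e. Moreover,

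$$\langle K_xw,\psi\rangle=4+\langle\psi,(K_x^*+2I)(K_x^*-2I)\psi\rangle\ge4-R\sigma\ge3 .$$

Since $|\langle K_aw,\psi\rangle|\le2$, we have $\langle B(x-a)w,\psi\rangle\ge1$. Split the integral in (6) between the set $\Theta=\{\tau:\|\Pi_\tau\psi\|\ge c_0\}$ and its complement. This gives

$$1\le2R\Big(\int_\Theta\gamma^2d\tau\Big)^{1/2}+2R^2c_0 .$$

Hence $\int_\Theta\gamma^2d\tau\ge1/(16R^2)$, which proves (15).

Now take independent copies $\tau_1,\dots,\tau_j$ of $\tau$, and put $W_0=W_*+Z_{\tau_1}+\dots+Z_{\tau_j}$. For a fixed $x\in S$ we construct unit vectors $\psi_i,z_i$ in turn. At step $i$, choose $\psi_i\in Y_x$ orthogonal to $z_1,\dots,z_{i-1}$, as a measurable function of $\tau_1,\dots,\tau_{i-1}$. The step succeeds if the projection of $\psi_i$ onto $W_*+Z_{\tau_i}$ has norm at least $c_0$. In that case $z_i$ is this projection, normalized. By (15), all $j$ steps succeed with probability at least $\theta^j$.

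Suppose that they do. The matrix $(\langle z_l,\psi_i\rangle)$ is then triangular, with diagonal entries at least $c_0$. Define $\Lambda:Y_x\to\mathbb R^j$ by $\Lambda\psi=(\langle z_l,\psi\rangle)_l$. The unit vectors $\psi_i$ span a volume at most 1, so $|\det\Lambda|\ge c_0^j$. Also $|\Lambda\psi|\le\sqrt j\,\|P_{W_0}\psi\|$, and in particular $\|\Lambda\|\le\sqrt j$. The least singular value of $\Lambda$ is therefore at least $c_0^jj^{-(j-1)/2}$, and

$$\|P_{W_0}\psi\|\ge c_1\|\psi\|\quad\text{for }\psi\in Y_x,\qquad c_1=c_0^j\,j^{-j/2}.$$

Let $\psi\perp W_0$, and write $\psi=\psi'+\psi''$ with $\psi'\in Y_x$ and $\psi''\perp Y_x$. Then $c_1\|\psi'\|\le\|P_{W_0}\psi'\|=\|P_{W_0}\psi''\|\le\|\psi''\|$. By (11), the state $x$ satisfies the inequality in (13) with $\sigma_1=\sigma/(1+c_1^{-1})$.

The expected number of $x\in S$ for which all steps succeed is at least $\theta^j|S|$. Some choice of $\tau_1,\dots,\tau_j$ gives at least this many, and we let $S'$ consist of them. ∎

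**Lemma 3.3.** *Let $\mathcal T$ be a family of operators in a real Hilbert space, with $\|T\|_2\le R$ for $T\in\mathcal T$. Let $W_0$ be a finite-dimensional subspace. Assume that*

*(a) for every finite-dimensional subspace $W$ there is an operator $G\ge0$, of trace at most $C_0(1+\dim W)$, such that $\langle Tw,\psi\rangle^2\le\|w\|^2\langle G\psi,\psi\rangle$ for all $T\in\mathcal T$, $w\in W$ and all $\psi$;*

*(b) $\|(2I-T^*)\psi\|\ge\sigma_1\|\psi\|$ for all $T\in\mathcal T$ and $\psi\perp W_0$.*

*Let $\|K\|_2\le R$ and $0<\delta\le\sigma_1/4$. Then there is a subspace, of dimension bounded in terms of $R$, $C_0$, $\dim W_0$ and $\delta$, which is at distance at most $8\delta/\sigma_1$ from every unit vector $v$ satisfying $\|(2I-T-K)v\|\le\delta$ for some $T\in\mathcal T$.*

**Proof.** Let $W_1$ be the sum of $W_0$ and the spectral subspace of $KK^*$ for $(\delta^2,\infty)$. For $i\ge1$, take the operator $G$ which (a) assigns to $W_i$. Let $W_{i+1}$ be the sum of $W_i$ and the spectral subspace of $G$ for $(\delta^2,\infty)$. With $P_i=P_{W_i}$ we have

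$$\|(I-P_i)K\|\le\delta,\qquad\|(I-P_{i+1})TP_i\|\le\delta\qquad(i\ge1,\ T\in\mathcal T).$$

Put $l=\lceil R^2/\delta^2\rceil$. The bounds on the traces give the required bound on $\dim W_l$.

Let $v$ and $T$ be as in the statement. Since $\sum_i\|(P_{i+1}-P_i)T\|_2^2\le R^2$, some $i\in\{1,\dots,l\}$ satisfies $\|(P_{i+1}-P_i)T\|\le\delta$. For $Q=I-P_i$ we then have $\|QTP_i\|\le2\delta$. Together with (b) this gives

$$\|Q(2I-T^*)\psi\|\ge(\sigma_1-2\delta)\|\psi\|\ge\tfrac12\sigma_1\|\psi\|\qquad\text{for }\psi\perp W_i .$$

By the Fredholm alternative, $Q(2I-T)$ is invertible on $W_i^\perp$, and its inverse has norm at most $2/\sigma_1$. The vector

$$Q(2I-T)Qv=Q(2I-T-K)v+QKv+QTP_iv$$

has norm at most $4\delta$. Hence $\operatorname{dist}(v,W_l)\le\|Qv\|\le8\delta/\sigma_1$. ∎

**Lemma 3.4.** *Let $S'$ be a finite $d$-separated set of states with $e\le E$ and $\dim V_x=k$, which has property (D). If $\rho\ge\max(d,\operatorname{diam}S')$, then $|S'|\le C(\rho/d)^k$, where $C$ depends only on $E$, $\sigma$ and $\Phi$.*

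**Proof.** Put $\eta=\sigma/(24R)$. Project onto the subspaces given by (D) for the accuracies $\eta/4$ and $\eta/16$, and compare volumes. This yields constants $\ell_0$ and $C_*$ with the following properties.

(i) For each $x\in S'$, an $\eta$-separated set of directions $v_{xy}$, $y\in S'$, has at most $\ell_0$ elements.

(ii) For each $s>0$, an $s$-separated subset of $S'$ which lies within distance $4s/\eta$ of one of its points has at most $C_*$ elements.

Let $\Omega\subset S'$ be nonempty and $\rho\ge\max(d,\operatorname{diam}\Omega)$. We call $z_1,\dots,z_\ell\in S'$ *landmarks* of $(\Omega,\rho)$ if $\operatorname{dist}(z_l,\Omega)\ge\rho/\eta$ for all $l$, and if $\|v_{xz_l}-v_{xz_{l'}}\|\ge\eta$ for all $x\in\Omega$ and $l\ne l'$. We prove by downward induction on $\ell$ that a pair with $\ell$ landmarks satisfies

$$|\Omega|\le C_\ell\,(\rho/d)^k . \tag{16}$$

For $\ell>\ell_0$ there is no such pair, by (i). The case $\ell=0$ gives the lemma. Assume (16) for $\ell+1$, and let $(\Omega,\rho)$ have $\ell$ landmarks.

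*Step 1.* Fix $a\in\Omega$, and put $V=V_a$, $L_x=I-K_x$ and $w_l=v_{az_l}$. Call a pair of distinct points $x,y\in\Omega$ *steep* if $\|P_Vv_{xy}\|<\frac12$. We claim that

$$\|v_{xy}-w_l\|>5\eta\qquad\text{for every steep pair and every } l. \tag{17}$$

The symmetry of $B$ in (4) gives, for $x\in\Omega$,

$$\|(L_x-L_a)w_l\|=\frac{\|B(z_l-a)(x-a)\|}{\|z_l-a\|}\le2R\eta .$$

Suppose that $\|v_{xy}-w_l\|\le5\eta$. By (5), $(L_x+L_y)v_{xy}=0$, so $\|(L_x+L_y)w_l\|\le10R\eta$. It follows that $\|L_aw_l\|\le7R\eta$ and $\|L_av_{xy}\|\le12R\eta=\sigma/2$. By (11), $\operatorname{dist}(v_{xy},V)\le\frac12$, so the pair is not steep. This proves (17).

*Step 2.* For $x\in\Omega$, let $\rho(x)$ be the largest of $d$ and the numbers $\eta\|y-x\|/4$, where $y$ forms a steep pair with $x$. Note that $\rho(x)\le\rho$.

Choose $x_1\in\Omega$ with the largest value $\rho_1=\rho(x_1)$, and remove the set $\Omega_1=\{x\in\Omega:\|x-x_1\|\le\rho_1\}$. Choose $x_2$ in the same way among the remaining points, and continue until none remain. The sets $\Omega_i$ cover $\Omega$, and

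$$\|x_i-x_{i'}\|>\max(\rho_i,\rho_{i'})\qquad(i\ne i'). \tag{18}$$

If $\rho_i=d$, then $|\Omega_i|\le C_*$ by (ii). If $\rho_i>d$, there is a steep pair $x_i,y$ with $\|y-x_i\|=4\rho_i/\eta$. Then $2\rho_i\le\rho$ and $\operatorname{dist}(y,\Omega_i)\ge2\rho_i/\eta$. For $x\in\Omega_i$, the elementary inequality $\|v_{xz}-v_{x'z}\|\le2\|x-x'\|/\|z-x'\|$ gives

$$\|v_{xy}-v_{x_iy}\|\le\eta/2,\qquad\|v_{xz_l}-w_l\|\le2\eta .$$

By (17), the points $z_1,\dots,z_\ell,y$ are landmarks of $(\Omega_i,2\rho_i)$. In both cases, therefore,

$$|\Omega_i|\le\max(C_*,C_{\ell+1})\,(2\rho_i/d)^k . \tag{19}$$

*Step 3.* Consider the open balls in $V$ with centres $P_Vx_i$ and radii $\rho_i/4$. If two of them meet, then (18) shows that the corresponding pair $x_i,x_{i'}$ is steep. Hence $\|x_i-x_{i'}\|\le4\min(\rho_i,\rho_{i'})/\eta$.

Among the balls which contain a given point of $V$, let $s$ be the least value of $\rho_i$. By (18) and (ii), there are at most $C_*$ such balls. All the balls lie within distance $2\rho$ of $P_Va$, so

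$$\sum_i(\rho_i/4)^k\le C_*(2\rho)^k .$$

For $k=0$ this says that there are at most $C_*$ balls, which holds because each of them contains $0$. Summing (19) over $i$ gives (16). ∎

**Corollary 3.1.** *Let $\kappa\ge1$, and consider a real system of equations*

$$\xi_i=q_i+\sum_{l=1}^N(p_{il}\xi_l+h_{il}\xi_l^2),\qquad i=1,\dots,N .$$

*Let $K$ be the Jacobian matrix of its right side. Whatever the coefficients, at most $C(E,\kappa)N^{\lfloor E/4\rfloor}$ real solutions satisfy $|K|^2\le E$ and $\|(I-K)^{-1}\|\le\kappa$. The exponent is exact.*

**Proof.** Write the system in the form (3) with $n=1$, using step functions on $N$ equal intervals and the kernels $Np_{il}$, $Nh_{il}$. The operator $K_x$ acts as $K$ on step functions and vanishes on their orthogonal complement. Condition (12) holds with $\gamma^2=NR^2$, and (14) with $k=0$ gives the bound. The system $\xi_i=\xi_i^2$ has at least $\binom N{\lfloor E/4\rfloor}$ such solutions. ∎

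Bézout's theorem gives $2^N$ here. The restriction to degree two is essential, since the system $\xi_i=3\xi_i^2-2\xi_i^3$ has $2^N$ solutions with $K=0$.

## 4. The case $E<4$

Below the critical value, neither the integral form of $F$ nor the number $n$ matters.

**Theorem 4.1.** *Let $F$ be a continuous polynomial map of degree at most two of a real Hilbert space into itself, and let $0\le E<4$. Let $S_E$ be the set of fixed points with $\|F'(x)\|_2^2\le E$. Then $S_E$ contains at most $C(E,\kappa)$ points which are $\kappa$-regular. For $0<\varepsilon\le1$, an $\varepsilon r$-separated subset of $S_E$ in a ball of radius $r$ has at most $C(E)\,\varepsilon^{-\lfloor E\rfloor}$ points.*

**Proof.** The identities (4) and (5) hold with $K_x=F'(x)$ and $B=F''$. Lemmas 3.1 and 3.4 use no other property of $F$. It therefore suffices to prove (D) for every finite $S'\subset S_E$, with $\Phi$ depending only on $E$.

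Fix $x\in S'$ and $0<\eta\le1$. Put $\sigma_1=2-\sqrt E$, $\delta=\eta\sigma_1/8$ and $\lambda=4R^2/\delta$. On the finite-dimensional span of $S'-x$, define an operator $A\ge0$ by $\langle Aw,w\rangle=\|B(w)\|_2^2$. For $\rho\in\{2^i:i\in\mathbb Z\}$, let $P_\rho$ be the orthogonal projection of the whole space onto the span of the eigenvectors of $A$ with eigenvalues at most $\lambda^2/\rho^2$. Summing a geometric series for each positive eigenvalue, we find for every $w$

$$\sum_\rho\rho^2\|B(P_\rho w)\|_2^2\le\tfrac43\lambda^2\|w\|^2 . \tag{20}$$

For $y\in S'\setminus\{x\}$, choose $\rho$ with $\rho/2<\|y-x\|\le\rho$, and put $T_y=K_yP_\rho$. The direction $v=v_{xy}$ satisfies $\|B(v)\|_2\le4R/\rho$, so $\|v-P_\rho v\|\le4R/\lambda$. By (5),

$$\|(2I-T_y-K_x)v\|=\|K_y(v-P_\rho v)\|\le\delta .$$

Since $\|T_y\|\le\|T_y\|_2\le\sqrt E$, the family $\{T_y\}$ satisfies assumption (b) of Lemma 3.3 with $W_0=\{0\}$. By (4), $T_yw=K_xP_\rho w+B(P_\rho w)(y-x)$. So if $(w_l)$ is an orthonormal basis of $W$, the inequality in (a) holds with

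$$G=2K_xK_x^*+2\sum_l\sum_\rho\rho^2B(P_\rho w_l)B(P_\rho w_l)^* .$$

By (20), the trace of $G$ is at most $2R^2+\frac83\lambda^2\dim W$. Lemma 3.3 with $K=K_x$ gives (D). ∎

The lower bounds in Theorem 3.1 show that both assertions fail for $E=4$.

## 5. The existence theorem

We return to the minimization of $J$ and make three additional assumptions.

1° The set $U$ is compact and convex, and $g$ is convex in $(x,u)$.

2° We have $f=f^0(x,\tau,t)+b(\tau,t)u$. With $\bar b(t)=\int_0^1b(\tau,t)\,d\tau$, the equality $h(\tau,t)[\bar b(\tau)\omega,\xi]=0$ holds a.e. for all $\omega\in\mathbb R^m$, $\xi\in\mathbb R^n$.

3° The operator $I-K_z$ is invertible for at least one $z\in X$, which need not be a state.

Assumption 2° holds for linear $f$. It also holds for equations whose integrand is $f^0(x(\tau),\tau,t)$ plus a term linear in $u(\tau)$, once $u(t)$ is adjoined as a further state variable. Assumption 3° holds if $e<1$ at a single point. Thus the linear case of (Ref. 1), with $e<1$ and convex $g$, is included.

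In this section $F$ is the map (3) for $u=0$. Put $z=x-\bar bu$. By 2° we have $K_x=K_z$, and (1) is equivalent to

$$z-F(z)=K_0\bar bu . \tag{21}$$

**Lemma 5.1.** *If $\|K_{z_i}\|_2^2\le E<4$ and the sequence $z_i-F(z_i)$ is bounded, then the sequence $z_i$ is bounded.*

**Proof.** Otherwise we may assume that $\|z_i\|\to\infty$ and that $v_i=z_i/\|z_i\|$ converges weakly to some $v$. We have $\|B(v_i)\|_2=\|K_{z_i}-K_0\|_2/\|z_i\|\to0$. The map $B$ is linear and bounded, so $B(v)=0$. By (4), $K_zv=K_0v$ for every $z\in X$.

The last identity in (4), applied to $z_i$ and $0$, gives $(2I-K_{z_i})v_i-K_0v_i\to0$. Since $K_0$ is compact, it follows that

$$(2I-K_{z_i})(v_i-v)\to2(K_0v-v)\quad\text{in norm}. \tag{22}$$

Take the scalar product with $v_i-v$, which tends weakly to zero. We get $(2-\sqrt E)\|v_i-v\|^2\to0$. Hence $\|v\|=1$, and (22) gives $K_0v=v$. Then $K_zv=v$ for every $z$, contrary to 3°. ∎

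**Lemma 5.2.** *If $z_i$ is bounded and $z_i-F(z_i)$ converges in norm, then a subsequence of $z_i$ converges in norm.*

**Proof.** We may assume that $K_0z_i$ converges. Then $z_i$ is the sum of a convergent sequence and the functions

$$\varphi_i(t)=\int_0^1h(\tau,t)[z_i(\tau),z_i(\tau)]\,d\tau ,$$

which are uniformly bounded. The products of pairs of components of $z_i$ are therefore uniformly integrable. By the Dunford–Pettis theorem they converge weakly in $L_1$ along a subsequence. Along this subsequence $\varphi_i$ converges a.e. and boundedly, hence in $X$. ∎

Let $\mathcal A_E$ be the set of admissible pairs with $e\le E$.

**Theorem 5.1.** *Assume 1°–3°. If $E<4$ and $\mathcal A_E$ is nonempty, then $J$ attains its minimum on $\mathcal A_E$. Consequently the problem of Section 2 has a solution whenever $\limsup e<4$ along some minimizing sequence. The first assertion fails for $E=4$, and in the second the number 4 cannot be replaced by a larger one.*

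**Proof.** Let $(x_i,u_i)$ be a minimizing sequence in $\mathcal A_E$. We may assume that $u_i\to u$ weakly\* in $L_\infty^m$, and then $u(t)\in U$ a.e. Thus $\bar bu_i\to\bar bu$ weakly in $X$, and $K_0\bar bu_i\to K_0\bar bu$ in norm.

By (21) and Lemmas 5.1 and 5.2, a subsequence of $z_i=x_i-\bar bu_i$ converges in norm to some $z$. The limit satisfies (21) and $\|K_z\|_2^2\le E$. Hence the pair $(z+\bar bu,u)$ belongs to $\mathcal A_E$, and it is the weak limit of that subsequence of $(x_i,u_i)$. The functional $J$ is convex and continuous, so it is weakly lower semicontinuous. This proves the first assertion, and the second follows from it.

For the examples take $U=\{0\}$ and $\Delta_i=(2^{-i},2^{1-i}]$, $i\ge1$. Let $\chi$ be the indicator of $\bigcup_i\Delta_i\times\Delta_i$. The solutions in $L_2$ of

$$x_1(t)=\int_0^1\chi(\tau,t)\,x_1(\tau)^2\,d\tau \tag{23}$$

are the functions $\sum_{i\in\Sigma}2^i\mathbf 1_{\Delta_i}$ with $\Sigma$ finite, and $e=4|\Sigma|$. Assumption 3° holds at $z=0$. On $\mathcal A_4$, the functional $\int_0^1(t-1)x_1\,dt$ takes the values $0$ and $-1+3\cdot2^{-i-1}$, $i\ge1$. It has no minimum there.

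Finally, let $0<\alpha<1$, and adjoin to (23) the equation

$$x_2(t)=\int_0^1\big(\alpha^{-1}x_2(\tau)^2+\alpha(1-x_1(\tau))\big)\,d\tau .$$

At $z=0$ we have $e=\alpha^2<1$, so 3° still holds. The new equation says that $x_2=\alpha\zeta$ is constant and $\zeta=\zeta^2+1-|\Sigma|$. It has a real solution exactly when $\Sigma$ is nonempty. The functional $J=\int_0^1t\,x_1\,dt$ is therefore positive on all admissible pairs. Along the pairs with $\Sigma=\{i\}$ and $x_2=0$ it tends to zero, while $e=4+\alpha^2$. So no optimal pair exists, although $\alpha$ may be arbitrarily small. ∎
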